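\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[]{Discrete Fractional Sobolev Norms for Splines of Arbitrary Degree and Smoothness on Quasi-Uniform Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Preconditioners for interface problems often replace the $H^s$ inner product by the $s$th power of a discrete Laplacian. By Jensen's operator inequality, the resulting norm dominates the continuous one for $s\in[0,1]$. We ask whether a converse holds uniformly as the degree and smoothness of the discretization grow. We prove that it does for splines of every degree $p$ and smoothness $C^r$, $0\le r<p$, on quasi-uniform partitions of an interval, and for their tensor products, with natural or Dirichlet boundary conditions. The constant depends only on the mesh ratio and the dimension. The result follows from the existence of a projection onto the splines that is bounded in both $L^2$ and $H^1$ independently of degree, smoothness and mesh size. This also gives $L^2$-bounded commuting projections with the same uniformity. An example shows that the mesh assumption cannot simply be dropped.
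\end{abstract}
\maketitle

\section{Introduction}

When two models are coupled across an interface, the Lagrange multiplier that joins them belongs to a fractional Sobolev space, and a robust preconditioner must reproduce the norm of that space. Let $A=I-\Delta$, and let $A_h$ be its Galerkin discretization on a space $V_h$. A common approach is to use $(A_h^su,u)$ in place of $(A^su,u)$. B\ae rland, Kuchta and Mardal \cite{BKM} develop multigrid methods for $A_h^s$. Their analysis rests on Jensen's operator inequality, which compares the fractional powers on a space and on a subspace. In particular,
\begin{equation}\label{jensen}
(A^su,u)\le(A_h^su,u),\qquad u\in V_h,\quad s\in[0,1].
\end{equation}
For $A_h^s$ to represent the right norm, one also needs the converse
\begin{equation}\label{converse}
(A_h^su,u)\le C\,(A^su,u),\qquad u\in V_h.
\end{equation}
Unlike \eqref{jensen}, this depends on the space. The authors of \cite{BKM} work with linear elements on quasi-uniform meshes, and remark that higher order discretizations can be treated as well. This leads to our question: what happens to $C$ when the degree and the smoothness of the elements grow?

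The usual proof of \eqref{converse} interpolates a projection onto $V_h$ that is stable in $L^2$ and $H^1$ \cite{AL}. The $L^2$-projection does not give a uniform constant, since its $H^1$ norm on polynomials of degree $p$ grows like $p^{1/2}$ \cite{CQ}. Degree-independent norm equivalences are known for polynomials \cite{Maday,BDM}. Karkulik, Melenk and Rieder \cite{KMR} obtain them for $C^0$ piecewise polynomials on shape-regular planar meshes. For the smoother splines of isogeometric analysis less is known. Approximation estimates explicit in degree and smoothness are given in \cite{SMS}. A degree-independent inverse inequality holds on a large subspace of the maximally smooth splines \cite{TT}, but fails on the whole space. The stable commuting projections of \cite{BRSV} come with constants that depend on the degree. We know of no earlier degree-independent version of \eqref{converse} for the full spline spaces of higher smoothness, even on uniform meshes.

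We prove \eqref{converse} for tensor products of splines of any degree $p$ and smoothness $0\le r<p$ on quasi-uniform partitions. The constant depends only on the mesh ratio and the dimension (Theorem~\ref{thm:main}). We obtain it from a projection that is uniformly bounded in both $L^2$ and $H^1$.

The difficulty is that splines of high degree can oscillate much faster near the ends of the interval than elsewhere. The same is true near every breakpoint if $r\ll p$. These oscillations must be removed without leaving the space, and splitting the B-spline expansion gives constants exponential in $p$. We work instead with the orthogonal complement of the splines. It consists of high derivatives of functions that vanish at the knots, a classical description used for instance in \cite{Shadrin}. Multiplication by $x$ preserves such functions, and on their $k$th derivatives it acts as
\[
g\mapsto xg+k\int_0^xg .
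\]
This operator is accretive for every $k$. Multiplication by a bounded analytic function therefore has a norm independent of the degree. Analytic cut-offs are a familiar device in the interpolation of Hardy spaces \cite{KX}, and the estimate they give here says that the splines form a $K$-subcouple in the sense of Janson \cite{Janson}.

Section~\ref{sec:prelim} fixes notation and collects polynomial inequalities. Section~\ref{sec:abstract} reduces the construction of projections to an estimate of $K$-functionals. Section~\ref{sec:mult} studies analytic multipliers. In Sections~\ref{sec:natural} and~\ref{sec:dirichlet} we prove the $K$-functional estimate for natural and Dirichlet boundary conditions. Section~\ref{sec:main} draws the consequences and gives a counterexample on a mesh that is not quasi-uniform.

\section{Notation and preliminaries}\label{sec:prelim}

The $L^2$ norm on an interval $J$ is $\norm\cdot_J$. On the whole domain we write $\norm\cdot$ and $(\cdot,\cdot)$, and $\norm\cdot_1$ is the $H^1$ norm. Polynomials of degree at most $k$ form the space $\PP_k$. We often use the trace inequality
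\begin{equation}\label{trace}
\norm f_{L^\infty(J)}^2\le|J|^{-1}\norm f_J^2+2\norm f_J\norm{f'}_J .
\end{equation}

\subsection{Spline spaces}
Let $0=x_0<\dots<x_n=1$ satisfy
\begin{equation}\label{qu}
h\le x_{j+1}-x_j\le\gamma h .
\end{equation}
For $0\le r<p$, let $S$ be the space of $C^r$ functions that belong to $\PP_p$ on each element. Put $m=p-r$, $S_0=S\cap H^1_0(0,1)$ and $S'=\{u':u\in S\}$. Constants $C,c>0$ depend at most on $\gamma$ unless stated otherwise. For a subspace $W\subset H^1(0,1)$ and $t>0$, define
\[
K(t,u;W)=\inf_{w\in W}\big(\norm{u-w}^2+t^2\norm{w'}^2\big)^{1/2}.
\]

We need three facts about B-splines $B_i$ of order $k$ with arbitrary knots $t_i$, normalized to sum to one. Let $f=\sum f_iB_i$.
\begin{enumerate}
\item[(B1)] $|f_i|\le C^k(t_{i+k}-t_i)^{-1/2}\norm f_{(t_i,t_{i+k})}$ \cite[Theorem 4.41]{Sch}.
\item[(B2)] The B-spline coefficients of the piecewise derivative $f'$ are $(k-1)(f_i-f_{i-1})/(t_{i+k-1}-t_i)$ \cite{Sch}.
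\item[(B3)] The Gram matrix $\mathsf G$ is totally nonnegative, so $(-1)^{i+j}(\mathsf G^{-1})_{ij}\ge0$ (cf.\ \cite{Shadrin}).
\end{enumerate}

\subsection{Polynomial inequalities}
Legendre expansion gives, for $k\ge1$, $f\in H^1(J)$ and $\pi\in\PP_k$,
\begin{equation}\label{legendre}
\dist_{L^2(J)}(f,\PP_{k-1})\le\frac{|J|}{2k}\norm{f'}_J,\qquad
\norm{\dist(\cdot,\partial J)\,\pi'}_J\le2k\norm\pi_J .
\end{equation}
We also need inequalities of Markov and Landau--Kolmogorov type in which the order of the derivative is tracked.

\begin{lemma}\label{lem:markov}
If $f\in\PP_q$ and $k\ge1$, then $\norm{f^{(k)}}_J\le\big(Cq^2/(k|J|)\big)^k\norm f_J$.
\end{lemma}
\begin{proof}
Take $J=(-1,1)$ and $k\le q$. The generating function of the Legendre polynomials gives
\[
\sum_jP_j^{(k)}w^j=(2k-1)!!\,w^{k-1}(1-2xw+w^2)^{1-k}\sum_jP_j'w^j .
\]
For $x\in J$, the coefficients of $(1-2xw+w^2)^{1-k}$ are dominated by those of $(1-w)^{2-2k}$. Also $\norm{P_j'}_J\le\sqrt2\,j$. Hence, for $j\le q$,
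\[
\norm{P_j^{(k)}}_J\le\sqrt2\,(2k-1)!!\binom{j+k-1}{2k-1}\le\frac{\sqrt2\,(2q)^{2k-1}}{2^{k-1}(k-1)!}.
\]
The Legendre coefficients of $f$ have $\ell^1$ norm at most $(q+1)\norm f_J$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:LK}
Let $J'$ be the middle half of $J$. If $f\in H^k(J)$, $k\ge1$, and $\kappa\ge k/|J|$, then
\[
\norm{f'}_{J'}\le C\kappa\big(\norm f_J+(2/\kappa)^k\norm{f^{(k)}}_J\big).
\]
\end{lemma}
\begin{proof}
Cover $J'$ by the middle halves of intervals $I\subset J$ of length $\ell=k/(2\kappa)$ with bounded overlap. A Taylor polynomial $\pi\in\PP_{k-1}$ of $f$ on $I$ satisfies
\[
\norm{(f-\pi)^{(i)}}_I\le\frac{\ell^{k-i}}{(k-i)!}\norm{f^{(k)}}_I,\qquad i=0,1.
\]
Apply the second inequality of \eqref{legendre} to $\pi$, use $\ell^k/k!\le(2/\kappa)^k$, and sum the squares over $I$.
\end{proof}

\section{Abstract projection theory}\label{sec:abstract}

Let $V$ be a Hilbert space with norm $\norm\cdot_1$, dense in a Hilbert space $H$ with norm $\norm\cdot\le\norm\cdot_1$. Let $X\subset V$ be finite-dimensional. We assume that for all $u\in X$, $w\in V$ and $0<t\le1$ there is $v\in X$ with
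\begin{equation}\label{A1}\tag{A.1}
\norm{u-v}+t\norm v_1\le c_0\big(\norm{u-w}+t\norm w_1\big).
\end{equation}
Here $v$ may depend on $t$. To pass to a single operator we use Arveson's distance formula \cite{Arv} in the following form. Suppose the entries $i\ge j$ of a finite operator matrix are prescribed, and every rectangular submatrix of prescribed entries has norm at most $c$. Then the matrix has a completion of norm at most $c$. The same holds if the entries $i<j$ are prescribed. The next result is a general fact about Hilbert couples and may be known, but we have no reference for it.

\begin{theorem}\label{thm:abstract}
Under \eqref{A1} there is a projection $\Pi$ of $H$ onto $X$ whose norms on $H$ and on $V$ are at most $Cc_0$, with $C$ absolute.
\end{theorem}
\begin{proof}
Let $Q$ and $R$ be the $H$- and $V$-orthogonal projections onto $X$, and let $Y=\ker Q$. Define self-adjoint operators $B_X\ge1$ on $X$ and $B_Y\ge1$ on $Y$ by
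\[
\norm{B_Xv}=\norm v_1,\qquad\norm{B_Yz}=\norm{z-Rz}_1\quad(z\in Y\cap V).
\]
Let $E_i$ and $F_i$, $i\ge0$, be their spectral projections for $[2^i,2^{i+1})$. Assumption \eqref{A1} with $u=Rz$, $w=Rz-z$ and $t=2^{-k}$ shows that $\norm{E_{\ge k}Rz}$ and $t\norm{B_XE_{<k}Rz}$ are at most $c_0(\norm z+t\norm{B_Yz})$. Thus
\[
\norm{E_{\ge k}RF_{\le k}}\le3c_0,\qquad\norm{E_{<k}B_XRB_Y^{-1}F_{\ge k}}\le2c_0 .
\]
Only finitely many $E_i$ are nonzero, so we may merge the $F_j$ with large $j$ and apply Arveson's formula. It gives operators $U$ and $W$ with $\norm U\le3c_0$ and $\norm{B_XWB_Y^{-1}}\le2c_0$ such that
\[
E_iUF_j=E_iRF_j\quad(i\ge j),\qquad E_iWF_j=E_iRF_j\quad(i<j).
\]
Put $U_+=\sum_{i<j}E_iUF_j$ and $W_-=\sum_{i\ge j}E_iWF_j$, so that $R=U-U_++W-W_-$ on $Y\cap V$. The blocks of $B_XU_+B_Y^{-1}$ and of $W_-$ have norm at most $6c_02^{-|i-j|}$. Summing along diagonals bounds both operators by $Cc_0$. With $z=w-Qw$, set
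\[
\Pi w=Qw+(U-W_-)z .
\]
This is a projection onto $X$ with the required bound on $H$. For $w\in V$ we have $\Pi w=Rw+(U_+-W)z$ and $\norm{B_Yz}=\norm{w-Rw}_1\le\norm w_1$, which gives the bound on $V$.
\end{proof}

\section{Analytic multipliers}\label{sec:mult}

All constants in this section are absolute. For $y\ge0$, let
\[
D_y=\{\re z>0\}\cup\{|z|<2y\}.
\]
For $k\in\{p,p+1\}$ and $F\in H^k(0,L)$, put
\[
|F|_k=\norm{F^{(k)}}_{(0,L)}+\sum_{j=1}^k(p/y)^{j-1/2}|F^{(k-j)}(0)| .
\]
If $y=0$, such a sum is zero when all the point values vanish and infinite otherwise.

\begin{lemma}\label{lem:mult}
If $\psi$ is holomorphic in $D_y$ and near $0$, then $\norm{(\psi F)^{(k)}}_{(0,L)}\le C\sup_{D_y}|\psi|\;|F|_k$.
\end{lemma}
\begin{proof}
Assume $\sup_{D_y}|\psi|=1$. Suppose first that $F^{(i)}(0)=0$ for $i<k$. Then $(xF)^{(k)}=TF^{(k)}$, where
\[
Tg=xg+k\int_0^xg,\qquad\re(Tg,g)=\int_0^Lx|g|^2+\frac k2\Big|\int_0^Lg\Big|^2\ge0 .
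\]
For $\zeta\notin[0,L]$ we have $(T-\zeta)^{-1}F^{(k)}=(F/(x-\zeta))^{(k)}$. Cauchy's formula therefore gives $(\psi F)^{(k)}=\psi(T)F^{(k)}$. For $\varepsilon>0$, the Cayley transform of $T+\varepsilon$ is a contraction, so von Neumann's inequality \cite{SNF} gives $\norm{\psi(T+\varepsilon)}\le1$. Letting $\varepsilon\to0$ proves this case.

It remains to treat $y>0$ and $F=e_{k-j}$, where $e_i=x^i/i!$ and $1\le j\le k$. Write $\psi=\pi+z^j\psi_j$ with $\pi\in\PP_{j-1}$. The $i$th Taylor coefficient of $\psi$ is at most $(2y)^{-i}$ in modulus, so $|z\psi_j|\le3y^{1-j}$ where $|z|\ge y$. By the maximum principle, $|(z+y)\psi_j|\le6y^{1-j}$ throughout $D_y$. Now
\[
(\psi e_{k-j})^{(k)}=\frac{k!}{(k-j)!}\Big((x+y)\psi_j\cdot\frac{e_k}{x+y}\Big)^{(k)},\qquad
\Big(\frac{e_k}{x+y}\Big)^{(k)}=\frac{y^k}{(x+y)^{k+1}} .
\]
The last function has norm at most $(py)^{-1/2}$, and $k!/(k-j)!\le2p^j$. The first case gives the bound $12(p/y)^{j-1/2}$.
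\end{proof}

We now construct the cut-off. Let $t>0$ and $\lambda=pt$. Let $\cA\subset[0,1]$ be a set of \emph{centres} that contains $0$ and $1$ and has spacing at least $4\lambda$. Give each centre a radius $y_a\in[0,\lambda/4]$, and define
\begin{equation}\label{chi}
\chi=\prod_{a\in\cA}\chi_a,\qquad\chi_a=1-\frac{\lambda^2}{(\lambda+\rho_a)^2},\qquad\rho_a(x)=\sqrt{(x-a)^2+4y_a^2}.
\end{equation}
With the convention above for $y_a=0$, put
\[
\omega(x)=\min\Big\{\lambda,\ \min_{a\in\cA}\big(|x-a|+3y_a\big)\Big\},\qquad
[G]_a=\sum_{j=1}^p(p/y_a)^{j-1/2}|G^{(p-j)}(a)| .
\]

\begin{lemma}\label{lem:cut}
Let $J$ be the interval between two consecutive centres. Suppose that $G^{(p)}=\tau-\sigma$ on $J$, with $\tau,\sigma\in H^1(J)$. Then
\[
\norm{((1-\chi)G)^{(p)}}_J+t\norm{(\chi G)^{(p+1)}}_J\le CE,
\]
where
\[
E=t\norm{\tau'}_J+\norm\sigma_J+p^{-1}\norm{\omega\sigma'}_J+\sum_{a\in\partial J}\big(t^{1/2}|\tau(a)|+[G]_a\big).
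\]
\end{lemma}
\begin{proof}
Translate so that $J=(0,L)$, and let $y$ be the radius at $0$. Norms are taken on $J$. Write $\chi=\chi^-\chi^+$, where $\chi^-$ contains the factors with $a\le0$.

\emph{Step 1: bounds on $\chi^-$.} For $a\le0$, the function $\rho_a|_J$ extends holomorphically to $D_y$ and to a neighbourhood of $0$, and $\re\rho_a\ge0$ on $D_y$. On $D_y$ we thus have
\[
|\lambda+\rho_a|^2\ge\lambda^2+|\rho_a|^2\ge\tfrac34\lambda^2+|z-a|^2\ge c(\lambda+|z|+|a|)^2 .
\]
By the spacing of the centres, $\sum_{a\le0}|1-\chi_a|\le C\lambda/(\lambda+|z|)$. Moreover $|\chi_0|\le2|\rho_0|/\lambda\le C|z+3y|/\lambda$. Hence, on $D_y$,
\begin{equation}\label{chibounds}
|\chi^-|\le C,\qquad|\chi^-/(z+3y)|\le C/\lambda,\qquad|z(1-\chi^-)|\le C\lambda .
\end{equation}
If $y=0$, then $\chi^-(0)=0$, so the quotient is still holomorphic near $0$.

\emph{Step 2: three estimates.} Put $\omega^-=x+3y$, $\omega^+=L-x+3y_L$ and $N^\pm(f)=\norm f+p^{-1}\norm{\omega^\pm f'}$. For $F\in H^{p+1}(J)$ we claim that
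\begin{equation}\label{estA}
\norm{(\chi^-F)^{(p)}}+t\norm{(\chi^-F)^{(p+1)}}\le C\big(N^-(F^{(p)})+[F]_0\big),
\end{equation}
and that, if $F^{(i)}(0)=0$ for all $i\le p$,
\begin{align}
\norm{((1-\chi^-)F)^{(p)}}+t\norm{(\chi^-F)^{(p+1)}}&\le Ct\norm{F^{(p+1)}},\label{estB}\\
N^+\big((\chi^-F)^{(p)}\big)&\le CN^+(F^{(p)}).\label{estC}
\end{align}
The first term of \eqref{estA} and the second term of \eqref{estB} are bounded directly by Lemma~\ref{lem:mult}.

For the second term of \eqref{estA}, Leibniz' rule gives
\[
|\omega^-F|_{p+1}\le2pN^-(F^{(p)})+3\sqrt{py}\,|F^{(p)}(0)|+4p[F]_0 .
\]
By \eqref{trace} on $(0,y)$, the middle term is at most $CpN^-(F^{(p)})$. Apply Lemma~\ref{lem:mult} to $\omega^-F$ with the multiplier $\chi^-/(z+3y)$, and use $tp/\lambda=1$.

For the first term of \eqref{estB}, the derivatives of $F/x$ of order less than $p$ vanish at $0$, and
\[
(F/x)^{(p)}=x^{-p-1}\int_0^x\xi^pF^{(p+1)}(\xi)\,d\xi .
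\]
Hardy's inequality gives $|F/x|_p\le\norm{F^{(p+1)}}/p$. Now use the multiplier $z(1-\chi^-)$.

Finally, \eqref{estC} follows from Lemma~\ref{lem:mult} applied to $F$ and to $\omega^+F$. Here we use the identity $(\omega^+H)^{(p+1)}=\omega^+H^{(p+1)}-(p+1)H^{(p)}$ for $H=F$ and $H=\chi^-F$.

\emph{Step 3: one end.} Suppose $F^{(p)}=f+f^-+f^+$, with all three terms in $H^1(J)$ and $f^+(0)=0$. We claim that $(\chi^-F)^{(p)}=g+g^+$, where
\begin{equation}\label{oneend}
\begin{aligned}
\norm{g-f}+t\norm{g'}&\le C\big(t\norm{f'}+t^{1/2}|f(0)|+N^-(f^-)+[F]_0\big),\\
N^+(g^+)&\le CN^+(f^+).
\end{aligned}
\end{equation}
The function $\theta=(1-x/t)_+$ satisfies $N^-(\theta)+t\norm{\theta'}\le Ct^{1/2}$. By moving $f(0)\theta$ from $f$ to $f^-$, we may thus assume $f(0)=0$. Split $F$ into three $p$-fold primitives of $f$, $f^-$ and $f^+$, giving the Taylor polynomial of $F$ of degree $p-1$ at $0$ to the second. Apply \eqref{estB}, \eqref{estA} and \eqref{estC} to them respectively. The first two contributions form $g$, and the third is $g^+$.

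\emph{Step 4: both ends.} Let $\varphi^-=\min\{1,(2-x/\lambda)_+\}$ and $\varphi^+(x)=\varphi^-(L-x)$. Split $G^{(p)}$ using
\[
f^\pm=-\varphi^\pm\sigma,\qquad f=\tau-(1-\varphi^--\varphi^+)\sigma .
\]
On the support of $\varphi^\pm$ we have $\omega^\pm\le3\omega$, and on that of $1-\varphi^--\varphi^+$ we have $\omega=\lambda$. So $t\norm{f'}+N^-(f^-)+N^+(f^+)\le CE$, and $f=\tau$ on $\partial J$. Step 3 gives $(\chi^-G)^{(p)}=g+g^+$ with
\[
\norm{g-f}+t\norm{g'}+N^+(g^+)\le CE .
\]
By \eqref{trace} applied to $g-f$, also $t^{1/2}|g(L)|\le CE$. The disc $|z-L|<2y_L$ lies in $D_y$, so Cauchy's estimates give
\[
|(\chi^-G)^{(p-j)}(L)|\le C\sum_{i=0}^{p-j}\big(p/(2y_L)\big)^i|G^{(p-j-i)}(L)|
\]
when $y_L>0$. Hence $[\chi^-G]_L\le C[G]_L$, which is also true if $y_L=0$. Now apply the mirror image of Step 3 to $\chi^-G$, with the multiplier $\chi^+$ and the splitting $g+g^++0$. We obtain
\[
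\norm{(\chi G)^{(p)}-g}+t\norm{(\chi G)^{(p+1)}}\le CE .
\]
Since $\norm{G^{(p)}-g}\le\norm{f-g}+\norm{f^-}+\norm{f^+}\le CE$, the proof is complete.
\end{proof}

\section{Natural boundary conditions}\label{sec:natural}

Let $Z$ consist of the functions $G\in H^p(0,1)$ with
\[
G^{(i)}(0)=G^{(i)}(1)=0\quad(i<p),\qquad G^{(i)}(x_j)=0\quad(i<m,\ 0<j<n).
\]
Taylor's formula and the truncated power basis show that $G\mapsto G^{(p)}$ maps $Z$ onto the orthogonal complement of $S'$. Let $Z_1$ be the set of $G\in Z$ with $G^{(p)}\in H^1_0(0,1)$. For such $G$ we have $G^{(p+1)}\perp S$.

To apply Lemma~\ref{lem:cut} we must bound $\omega\sigma'$ and the point values. We begin with a Bernstein inequality. Put $\delta(x)=\min\{x,1-x\}$.

\begin{lemma}\label{lem:bern}
If $r\ge1$ and $\sigma\in S'$, then $\norm{\min\{\delta,hr/m\}\,\sigma'}\le Cp\norm\sigma$.
\end{lemma}
\begin{proof}
Choose intervals $J\subset(0,1)$ with bounded overlap whose middle quarters cover $(0,1)$, such that $|J|\le hr/m$ and $|J|$ is comparable to $\min\{\delta,hr/m\}$ on $J$. Note that $\sigma\in H^r(0,1)$. We apply Lemma~\ref{lem:LK} with $k=r$ and $\kappa=Bp/|J|$, where $B$ is a large constant.

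If $r\le p/8$, then $2/\kappa\le3rh/(Bp^2)$, and so
\[
p^{-1}|J|\,\norm{\sigma'}_{J'}\le CB\Big(\norm\sigma_J+\Big(\frac{3rh}{Bp^2}\Big)^r\norm{\sigma^{(r)}}_J\Big).
\]
Sum the squares. Lemma~\ref{lem:markov} on each element gives $\norm{\sigma^{(r)}}\le(Cp^2/(rh))^r\norm\sigma$, which proves the claim for large $B$.

If $r>p/8$, expand $\sigma|_J$ in B-splines of order $p$, with $p$-fold knots at the ends of $J$ and $m$-fold knots at the breakpoints inside. Consider a B-spline of order $k\le p$ on these knots whose support overlaps $J'$. Either its support reaches $\partial J$, or it has length at least $h\max\{1,\lfloor k/m\rfloor\}\ge hk/(2m)$. Since $h/m\ge|J|/p$, in both cases the length is at least $k|J|/(4p)$. By (B1), the relevant coefficients of $\sigma$ are at most $C^p|J|^{-1/2}\norm\sigma_J$. By (B2), each differentiation multiplies this bound by at most $8p/|J|$. As $p<8r$,
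\[
\norm{\sigma^{(r)}}_{J'}\le(Cp/|J|)^r\norm\sigma_J .
\]
Lemma~\ref{lem:LK} on $J'$ now bounds $\sigma'$ on the middle quarter of $J$ by $C(p/|J|)\norm\sigma_J$. Sum the squares again.
\end{proof}

For an interior breakpoint $a$, let $U_a$ be the union of the two adjacent elements. The next lemma produces small functions with a prescribed jump at $a$.

\begin{lemma}\label{lem:jump}
Let $0\le j\le r<q$. There is a piecewise polynomial $\phi$ of degree at most $q+2r+1$, supported in $U_a$, such that
\[
\phi-(x-a)_+^j/j!\in C^r(\mathbb R),\qquad\norm\phi\le\big(C(r+1)h/q^2\big)^{j+1/2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the set of $\mu\in\{0,\dots,q\}$ for which $\mu>r$ or $\mu-j$ is odd. Let $\psi$ be the error of best approximation of $x^j$ in $L^2(0,1)$ by the powers $x^\mu$, $\mu\in\mathcal M$. The M\"untz distance formula \cite[Section 4.2]{BE} states that
\[
\norm\psi=(2j+1)^{-1/2}\prod_{\mu\in\mathcal M}\frac{|\mu-j|}{\mu+j+1}.
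\]
Every factor is at most one. The factors with $r<\mu\le q$ telescope to
\[
\prod_{i=1-j}^{j+1}\frac{r+i}{q+i}\le\Big(\frac{2(r+1)}q\Big)^{2j+1}.
\]
By $1-z\le e^{-z}$, those with $\mu=j+1,j+3,\dots$ and $\mu\le r$ have product at most
\[
\exp\Big(-\frac{2j+1}2\int_{2j+2}^{r+j+2}\frac{dz}z\Big)\le\Big(\frac{2(j+1)}{r+1}\Big)^{j+1/2}.
\]
Since $(j+1)^j\le e^jj!$, we obtain $\norm\psi/j!\le(8e(r+1)/q^2)^{j+1/2}$.

Extend $\psi$ by $\psi(-x)=(-1)^{j+1}\psi(x)$. Then $\psi-2x_+^j$ is of class $C^r$. Take
\[
\phi=\frac{(\gamma h)^j}{2\,j!}\,\psi\Big(\frac{x-a}{\gamma h}\Big)\Theta(x).
\]
Here $\Theta$ vanishes outside $U_a$. On each of the two elements it is the monotone polynomial of degree $2r+1$ that equals $1$ at $a$ and $0$ at the other end, with derivatives of orders $1,\dots,r$ vanishing at both ends.
\end{proof}

\begin{lemma}\label{lem:point}
Let $p\ge8$ and $r\le p/8$, and let $a$ be an interior breakpoint.
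\begin{enumerate}
\item[(i)] For $1\le j\le r$, $G_0\in Z$ and $G_1\in Z_1$,
\[
|G_0^{(p-j)}(a)|\le\Big(\frac{Crh}{p^2}\Big)^{j-\frac12}\norm{G_0^{(p)}}_{U_a},\qquad
|G_1^{(p-j)}(a)|\le\Big(\frac{Crh}{p^2}\Big)^{j+\frac12}\norm{G_1^{(p+1)}}_{U_a}.
\]
\item[(ii)] If $16(r+1)h/p^2\le t\le h/p$, $\tau\in H^1(0,1)$ and $\tau-\sigma\perp S'$, then
\[
t^{1/2}|\tau(a)|\le C\big(\norm\sigma_{U_a}+t\norm{\tau'}_{U_a}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Taylor's formula at $1$, the point values are, up to sign, the inner products of $G_0^{(p)}$ with $(x-a)_+^{j-1}/(j-1)!$ and of $G_1^{(p+1)}$ with $(x-a)_+^j/j!$. Use Lemma~\ref{lem:jump} with $q=\lfloor p/2\rfloor$, for which $q+2r+1\le p-1$. By orthogonality, the truncated powers may be replaced by the corresponding functions $\phi$.

(ii) Use Lemma~\ref{lem:jump} with $j=0$ and $q=\lceil((r+1)h/t)^{1/2}\rceil$. Then $q>r$ and $q+2r+1\le\min\{p,3q\}$. So $\Phi=1_{x>a}-\phi$ restricts to an element of $S$, and $\norm\phi\le Ct^{1/2}$. Lemma~\ref{lem:markov} gives $\norm{\Phi^{(r+1)}}\le(C_1/t)^{r+1}t^{1/2}$ for some constant $C_1$. On the real line, $\Phi'=\delta_a-\phi'$ in the sense of distributions, where $\delta_a$ is the Dirac mass. Splitting its Fourier transform at $|\xi|=\kappa=C_1/t$ yields
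\[
\norm{\Phi'}^2\le C\big(\kappa+\kappa^2\norm\phi^2\big)+\kappa^{-2r}\norm{\Phi^{(r+1)}}^2\le C/t .
\]
The claim follows from $\tau(a)+(\phi,\tau')=(\Phi',\tau)=(\Phi',\sigma)$.
\end{proof}

These lemmas give the central estimate.

\begin{theorem}\label{thm:K}
Under \eqref{qu}, $K(t,u;S)\le CK(t,u;H^1)$ for all $u\in S$ and $t>0$.
\end{theorem}
\begin{proof}
Normalize so that $K(t,u;S)=1$, and let $v\in S$ be the minimizer. Then $(u-v,z)=t^2(v',z')$ for all $z\in S$. Put
\[
\sigma=tv',\qquad\tau=-t^{-1}\int_0^x(u-v).
\]
Since $S$ contains the constants, $\tau\in H^1_0(0,1)$. Furthermore
\[
\norm\sigma^2+t^2\norm{\tau'}^2=1=t(\sigma,u'),\qquad\tau-\sigma\perp S' .
\]
So $\tau-\sigma=G^{(p)}$ for some $G\in Z$. It suffices to find $G_1\in Z_1$ such that
\begin{equation}\label{goal}
\Xi:=\norm{(G-G_1)^{(p)}}+t\norm{G_1^{(p+1)}}\le C .
\end{equation}
Indeed, $\tilde\tau=\tau-G_1^{(p)}=\sigma+(G-G_1)^{(p)}$ then belongs to $H^1_0$ and satisfies $\norm{\tilde\tau}+t\norm{\tilde\tau'}\le C$. For every $w\in H^1$ we get
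\[
1=t(\tilde\tau,u')=t(\tilde\tau,w')-t(\tilde\tau',u-w)\le C\big(t\norm{w'}+\norm{u-w}\big).
\]
Let $N=p+m/h$, and let $M\ge8$ be a constant to be fixed in Case 2.

\emph{Case 1: $t\ge1/(8N)$.} We take $G_1=0$ and use an approximation estimate of the kind proved in \cite{SMS}. Since $\sigma$ is the $L^2$-projection of $\tau$ onto $S'\supset\PP_{p-1}$, \eqref{legendre} gives $\norm{G^{(p)}}\le\norm{\tau'}/(2p)$.

On each element, $G^{(m)}\perp\PP_{m-1}$. Testing with a primitive of $G^{(m-1)}$ and using \eqref{legendre} shows that $\norm{G^{(m-1)}}\le\frac{\gamma h}{2m}\norm{G^{(m)}}$. Integration by parts gives $\norm{G^{(i)}}^2\le\norm{G^{(i-1)}}\norm{G^{(i+1)}}$ for $0<i<p$. Hence also $\norm{G^{(p-1)}}\le\frac{\gamma h}{2m}\norm{G^{(p)}}$, and
\[
\norm{G^{(p)}}^2=(G^{(p)},\tau)=-(G^{(p-1)},\tau')\le\frac{\gamma h}{2m}\norm{G^{(p)}}\norm{\tau'} .
\]
The two bounds together give $\norm{G^{(p)}}\le\gamma\norm{\tau'}/N\le8\gamma$.

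In the remaining cases $t<1/(8N)$, so $\lambda=pt\le\min\{1/8,\,ph/(8m)\}$.

\emph{Case 2: $r\le p/8$ and $t\ge4M\max\{r,1\}h/p^2$.} Here $\lambda\le h/7$, which forces $p\ge8$. Take all breakpoints as centres. Let $y_a=0$ at $0$ and $1$, and $y_a=Mhr/p\le\lambda/4$ otherwise. Set $G_1=\chi G$, with $\chi$ from \eqref{chi}.

We check that $G_1\in Z_1$. If $y_a>0$, then $r\ge1$, so $G\in H^{p+1}$ and $\chi$ is smooth near $a$. If $y_a=0$, then $G^{(i)}(a)=0$ for $i<p$, while $\chi$ is smooth on each side of $a$ and vanishes at $a$. So the one-sided derivatives of $G_1$ at $a$ vanish up to order $p$. The zeros of $G$ are preserved in either case.

We have $\omega\le\dist(\cdot,\cA)+3M\min\{\delta,hr/m\}$. By \eqref{legendre} and, if $r\ge1$, Lemma~\ref{lem:bern}, it follows that $\norm{\omega\sigma'}\le CMp$, with the derivative taken elementwise. Square the estimate of Lemma~\ref{lem:cut}, sum over the elements, and use Lemma~\ref{lem:point}(ii). This gives
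\[
\Xi^2\le CM^2+C\sum_{a}[G]_a^2,
\]
where $C$ is independent of $M$. Only interior centres and indices $1\le j\le r$ contribute to the sum. Apply Lemma~\ref{lem:point}(i) to $G_0=G-G_1$ and to $G_1$. Since $rh/p^2=y_a/(Mp)\le t$,
\[
[G]_a\le\sum_{j\ge1}(C/M)^{j-1/2}\big(\norm{G_0^{(p)}}_{U_a}+Ct\norm{G_1^{(p+1)}}_{U_a}\big).
\]
For large $M$ we obtain $\Xi^2\le CM^2+CM^{-1}\Xi^2$. Fixing $M=M(\gamma)$ large enough proves \eqref{goal}.

\emph{Case 3: $r\ge1$, and Case 2 does not apply.} Then $\lambda\le4Mhr/m$. Take $\cA=\{0,1\}$ with both radii zero, and let $G_1=\chi G$. As before, $G_1\in Z_1$. Lemma~\ref{lem:bern} gives $\norm{\omega\sigma'}\le Cp$, and all point values in Lemma~\ref{lem:cut} vanish. So \eqref{goal} holds.

\emph{Case 4: $r=0$ and $t<t_0:=4Mh/p^2$.} Here we argue directly. The theorem holds at $t_0$ by Case 1 or Case 2. Let $v_0$ be the minimizer for $t_0$. Lemma~\ref{lem:markov} applied to $u-v_0$ gives $t_0\norm{u'}\le CK(t_0,u;S)$. Therefore
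\[
K(t,u;S)\le t\norm{u'}\le C(t/t_0)K(t_0,u;H^1)\le CK(t,u;H^1).\qedhere
\]
\end{proof}

\section{Dirichlet boundary conditions}\label{sec:dirichlet}

To correct boundary values we need boundary layers in $S$ of every width down to the smallest possible one. That width is $1/\Lambda$, where
\[
\Lambda=\max_{f\in S\setminus\{0\}}|f(0)|^2/\norm f^2 .
\]
We do not need the value of $\Lambda$. For $0<\lambda\le1$, let $b_\lambda=(1-x/\lambda)_+^p$. Then $\norm{b_\lambda}^2\le\lambda/p$ and $\norm{b_\lambda'}^2\le p/\lambda$. Since $b_{x_1}\in S$, we have $\Lambda\ge1/x_1\ge1$.

\begin{lemma}\label{lem:layer}
There is $c_1>0$ such that $\dist_{L^2}(b_\lambda,S)\le C\Lambda^{-1/2}$ for $0<\lambda\le c_1h$.
\end{lemma}
\begin{proof}
Let $k\in S$ represent evaluation at $0$, so that $k(0)=\norm k^2=\Lambda$. In the B-spline basis with $(p+1)$-fold end knots, the coefficients of $k$ are the first column of $\mathsf G^{-1}$. By (B3) they alternate in sign, and (B2) gives $(-1)^jk^{(j)}(0)\ge0$ for $j\le p$.

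Define $Tf=xf+(p+1)\int_x^1f$. Then
\[
T(x_j-x)_+^i=x_j(x_j-x)_+^i+\frac{p-i}{i+1}(x_j-x)_+^{i+1}.
\]
So $T$ maps $S$ into itself, with eigenvalues $x_1,\dots,x_n$. Likewise $Tb_\lambda=\lambda b_\lambda$. Take $c_1\le1/4$, and let $f\in S$ solve $(T-\lambda)f=k$.

Differentiation gives $(x-\lambda)f'-pf=k'$. The numbers $\alpha_j=(-1)^jf^{(j)}(0)$ therefore satisfy $(p-j)\alpha_j\ge\lambda\alpha_{j+1}$ for $j<p$. Thus
\[
f(0)\ge-\lambda^p|f^{(p)}(0)|/p!\,.
\]
On $I=(x_1/2,1)$ we have $\int_IfTf\ge(x_1/2)\norm f_I^2$, so $\norm f_I\le4\Lambda^{1/2}/h$. Lemma~\ref{lem:markov} on $(x_1/2,x_1)$ bounds the constant $f^{(p)}$ there. For small $c_1$ we obtain
\[
\lambda f(0)\ge-(C\lambda/h)^{p+1}h^{-1/2}\Lambda^{1/2}\ge-\Lambda/2 .
\]
Evaluating the equation at $0$ gives $(p+1)\int_0^1f=\Lambda+\lambda f(0)\ge\Lambda/2$. Hence
\[
f=\alpha b_\lambda+z,\qquad\alpha\ge\frac\Lambda{2\lambda},\qquad\int_0^1z=0 .
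\]
The function $Y=\int_x^1z$ vanishes at both ends, and $k=(x-\lambda)z+(p+1)Y$. Integration by parts yields
\[
\Lambda=\norm{(x-\lambda)z}^2+(p+1)(p+2)\norm Y^2 .
\]
Outside $(\lambda/2,3\lambda/2)$, this bounds the norm of $z$ by $2\Lambda^{1/2}/\lambda$. On $(0,2\lambda)$, the function $Y$ belongs to $H^{p+1}$ and consists of two polynomial pieces of degree $p+1$. Lemmas~\ref{lem:markov} and~\ref{lem:LK}, with derivative order $p+1$, give
\[
\norm z_{(\lambda/2,3\lambda/2)}\le C(p/\lambda)\norm Y\le C\Lambda^{1/2}/\lambda .
\]
Consequently $\norm{b_\lambda-f/\alpha}=\norm z/\alpha\le C\Lambda^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:beta}
There is $C_0\ge1$ such that, for $C_0/\Lambda\le t\le C_0$, some $\beta\in S$ satisfies
\[
\beta(0)=1,\qquad|\beta(1)|\le1/2,\qquad\norm\beta+t\norm{\beta'}\le Ct^{1/2}.
\]
\end{lemma}
\begin{proof}
If $t\ge1/p$, take $\beta=(1-x)^{\lceil1/t\rceil}$. If $c_1h/p\le t<1/p$, take $\beta=b_{x_j}$, where $x_j$ is the first breakpoint with $x_j\ge pt$.

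Otherwise let $b=b_{pt}$ and $\varepsilon=C_0^{-1/2}$. Lemma~\ref{lem:layer} gives $f\in S$ with $\norm{f-b}\le C\varepsilon t^{1/2}$. Hence $K(\varepsilon t,f;H^1)\le C\varepsilon t^{1/2}$. By Theorem~\ref{thm:K} there is $v\in S$ with
\[
\norm{v-b}\le C\varepsilon t^{1/2},\qquad\norm{v'}\le Ct^{-1/2},
\]
where $C$ is independent of $\varepsilon$. By \eqref{trace}, $\norm{v-b}_{L^\infty}^2\le C\varepsilon$. Fix $C_0$ so large that $\norm{v-b}_{L^\infty}\le1/3$, and put $\beta=v/v(0)$.
\end{proof}

\begin{theorem}\label{thm:K0}
Under \eqref{qu}, $K(t,u;S_0)\le CK(t,u;H^1_0)$ for all $u\in S_0$ and $0<t\le1$.
\end{theorem}
\begin{proof}
Let $w\in H^1_0$ and $E=\norm{u-w}+t\norm{w'}$. Theorem~\ref{thm:K} gives $v\in S$ with $\norm{u-v}+t\norm{v'}\le CE$. For the endpoints $i=0,1$, let $\Lambda_i$ be the corresponding value of $\Lambda$, and put $t_i=\max\{t,C_0/\Lambda_i\}$. Apply \eqref{trace} to $v-w$, and the definition of $\Lambda_i$ to $v-u$. This gives $|v(i)|\le CEt_i^{-1/2}$.

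Let $\beta_i$ be the function of Lemma~\ref{lem:beta} for the endpoint $i$ and the parameter $t_i$. Then $\norm{\beta_i}+t\norm{\beta_i'}\le Ct_i^{1/2}$. The same two bounds show that $|\beta_i(1-i)|\le C(t_i/t_{1-i})^{1/2}$.

Choose $\alpha_0,\alpha_1$ so that $\tilde v=v-\alpha_0\beta_0-\alpha_1\beta_1\in S_0$. The determinant of this system is at least $3/4$, and Cramer's rule gives $|\alpha_i|\le CEt_i^{-1/2}$. Thus $\norm{u-\tilde v}+t\norm{\tilde v'}\le CE$.
\end{proof}

\section{Discrete fractional Sobolev norms}\label{sec:main}

Let $\Omega=(0,1)^d$, and let $V$ be $H^1(\Omega)$ or $H^1_0(\Omega)$. Accordingly, let $V_h$ be a tensor product of $d$ spaces of type $S$ or of type $S_0$. Each factor may have its own degree, smoothness and partition, subject only to \eqref{qu} with a common $\gamma$. Let $A$ and $A_h$ be the self-adjoint operators that represent the $H^1$ inner product on $V$ and $V_h$ with respect to $L^2$.

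\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $\gamma$ and $d$, with the following properties.
\begin{enumerate}
\item[(i)] There is a projection $\Pi$ of $L^2(\Omega)$ onto $V_h$ such that $\norm{\Pi w}\le C\norm w$ for $w\in L^2(\Omega)$ and $\norm{\Pi w}_1\le C\norm w_1$ for $w\in V$.
\item[(ii)] For all $s\in[0,1]$ and $u\in V_h$,
\[
\norm{A^{s/2}u}^2\le(A_h^su,u)\le C\norm{A^{s/2}u}^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=1$. For $t\le1$ we have $t\norm v\le\norm{u-v}+\norm{u-w}+t\norm w$. So Theorems~\ref{thm:K} and~\ref{thm:K0} imply \eqref{A1}, and Theorem~\ref{thm:abstract} gives (i). For $d>1$, take the tensor product of the univariate projections.

By the Heinz interpolation inequality \cite{Kato}, an operator between two Hilbert scales with norm at most $c$ at both ends has norm at most $c$ in between. Apply this to the inclusion of $V_h$ in $V$ and to $\Pi$. The first gives the lower bound in (ii). The second gives the upper bound, since $\Pi u=u$.
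\end{proof}

In particular, the comparison of levels in \cite[Lemma 2.1]{BKM} becomes two-sided.

\begin{corollary}
Let $V_h$ be as above, and let $\tilde V$ be any finite-dimensional space with $V_h\subset\tilde V\subset V$. Denote its discrete operator by $\tilde A$. Then, for $s\in[0,1]$ and $u\in V_h$,
\[
(\tilde A^su,u)\le(A_h^su,u)\le C(\gamma,d)\,(\tilde A^su,u).
\]
\end{corollary}
\begin{proof}
Interpolating the two inclusions gives $\norm{A^{s/2}u}^2\le(\tilde A^su,u)\le(A_h^su,u)$. Now use Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{corollary}
Let $d=1$, with $\Pi$ as in Theorem~\ref{thm:main}. There is a projection $\Pi'$ of $L^2(0,1)$ onto $S'$, of norm at most $C(\gamma)$, such that $(\Pi w)'=\Pi'w'$ for all $w\in V$.
\end{corollary}
\begin{proof}
If $V=H^1$, put $\Pi'f=(\Pi\int_0^xf)'$ and use $\Pi1=1$. If $V=H^1_0$, let $\bar f$ be the mean of $f$ and put $\Pi'f=\bar f+(\Pi\int_0^x(f-\bar f))'$.
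\end{proof}

As in \cite{BRSV}, tensor products of $\Pi$ and $\Pi'$ are commuting projections onto the spline de Rham complex on $\Omega$. Their $L^2$ norms now depend only on $\gamma$ and $d$. These projections are global, and we make no claim about the cost of applying them.

\begin{rem}
Some condition on the mesh is needed, even for linear elements in one dimension. Take $V=H^1(0,1)$ and the breakpoints $0,\frac12,\frac12+\varepsilon,1$, with $\varepsilon$ small. Let $u$ have the nodal values $0,0,1,0$. Any $v\in S$ sufficiently close to $u$ in $L^2$ rises by at least $1/2$ across the short element, so $\norm{v'}^2\ge1/(4\varepsilon)$. Since $\mu/(1+\mu)\le\mu^s$ for $\mu\ge0$, spectral expansion gives
\[
(A_h^su,u)\ge\varepsilon^{-s}\inf_{v\in S}\big(\norm{u-v}^2+\varepsilon\norm v_1^2\big)\ge c\,\varepsilon^{-s}.
\]
The Fourier transform of the zero extension of $u$ is bounded by $C\min\{1,|\xi|^{-1},\varepsilon^{-1}\xi^{-2}\}$. Therefore
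\[
\norm{A^{s/2}u}^2\le C_s\big(\log(1/\varepsilon)+\varepsilon^{1-2s}\big),
\]
and no constant independent of $\varepsilon$ satisfies \eqref{converse} for any $0<s<1$. We have not determined whether a bound on the ratio of neighbouring elements suffices for a constant independent of $p$ and $r$.
\end{rem}

\end{document}
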